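# Finite termination of a Hessian-free augmented Lagrangian method for convex quadratic programming

Claude

*Autonomous unpublished manuscript*

Bueno, Haeser and Santos proved finite convergence of an augmented Lagrangian method for linear and for strictly convex quadratic programs. They assume regularity and strict complementarity and, in the quadratic case, a correctly identified active set and a Hessian-based multiplier update. We give a multiplier update that needs none of these hypotheses and uses only values and gradients of the dual function. In exact arithmetic, with subproblems solved exactly, the resulting method terminates on every convex quadratic program that has a solution. This holds for every initial multiplier and every sequence of penalty parameters bounded away from zero. The subproblems can themselves be solved exactly in finitely many steps by the same device. If $p$ constraints are penalized and the initial multiplier is close enough to the set of optimal multipliers, at most $p+2$ subproblems are needed. This count is optimal among deterministic methods that access the objective only through subproblem solutions.

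Keywords: Convex quadratic programming, Augmented Lagrangian, Finite termination, Degeneracy, Oracle complexity

## 1 Introduction

On convex quadratic programs, the augmented Lagrangian method with the first-order multiplier update converges linearly [5, 13], but it rarely reaches a solution. When minimizing $\frac12x^2$ subject to $x\le0$ with penalty parameter $\rho$, for instance, each iteration divides a positive multiplier by $1+\rho$. Linear programming is an exception. There, termination with exact subproblems is classical and needs no nondegeneracy [2, 18].

Bueno, Haeser and Santos [3] penalize the bounds of a quadratic program and keep the equality constraints in the subproblems. They prove finite convergence for linear programs and for strictly convex problems [3, Theorems 4 and 5]. Both theorems assume that the iterates converge to a regular, strictly complementary solution and that the subproblems are eventually solved exactly. The second also assumes that the active set is identified, and it relies on a second-order update built from the inverse Hessian of the augmented Lagrangian. No iteration count is given. The paper ends by asking for updates that avoid this inverse.

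Other finite methods also work with the individual quadratic pieces of the problem. Some solve an equality constrained problem on an estimated active set [8]. Others take Newton steps on the current piece [12, 15], or run conjugate gradients while monitoring the current piece or face [11, 14]. A recent Newton method for the proximal point equation terminates on polyhedrally regularized least squares problems under a rank condition [6].

We show that neither Hessians nor active sets are needed. We keep the framework of [3] and replace its multiplier rule. For a solvable convex quadratic program with $p$ penalized constraints, in exact arithmetic and with exact subproblem solutions, we prove the following.

- The method terminates from any initial multiplier, for any penalty parameters bounded away from zero, and we bound the number of subproblems in terms of error bound constants of the problem (Theorem 3). Neither strict convexity, regularity, strict complementarity nor uniqueness of solutions is assumed.
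- From a data-dependent neighborhood of the whole multiplier set, at most $p+2$ subproblems are solved (Theorem 2). For the box constrained problem of [3] one may take $p=n$.
- No deterministic method that sees the objective only through subproblem solutions can guarantee fewer than $p+2$, even from an arbitrarily accurate start (Theorem 4).

Exact subproblem solutions are obtainable: the same scheme minimizes any differentiable convex piecewise quadratic function that has a minimizer, with finitely many evaluations, given a Lipschitz constant of its gradient (Theorem 1).

The reason is that the dual function, minus its maximum, is homogeneous of degree two around a maximizer, however many pieces meet there. By Euler's identity, each subproblem then gives one linear equation for the optimal multiplier and the optimal value.

Using Euler's identity in this way goes back to Jacobson and Oksman [10], whose termination result for homogeneous functions needs the collected equations to be independent. When the optimal value is known, projection onto such equations is used for quadratics in [9]. It is also used by Charisopoulos and Davis [4] for sharp semismooth functions, together with a rank argument and a fallback method that we adapt. The new ingredients here are a step that forces independence while the optimal value is still unknown, a radius of validity that is uniform over a degenerate multiplier set, and the matching lower bound.

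Section 2 describes the method and its basic properties. Section 3 treats the subproblems. Finite convergence is proved in Section 4 and the lower bound in Section 5. Section 6 contains final remarks.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $[y]_i$ for the components of $y$, and $\operatorname{aff}$ for the affine hull, with $\operatorname{aff}\emptyset=\emptyset$. The normal cone of a convex set $K$ at $z$ is $N_K(z)$, and $P_K$ is the projection onto $K$. We set $\log^+t=\log\max\{1,t\}$.

## 2 The Augmented Lagrangian method

We consider the problem
$$\text{Minimize } f(x)=\tfrac12x^TQx+c^Tx+\gamma\quad\text{subject to } Ax=b,\quad Cx\in K.\tag{1}$$
Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$ has full row rank, and $C\in\mathbb R^{p\times n}$. The set $K=\{z\in\mathbb R^p\mid \ell\le z\le u\}$ may have infinite bounds. Let $F=\{x\mid Ax=b\}$. Our only assumption on the problem is the following.

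**Assumption 1.** *Problem (1) has a solution.*

The problem of [3] has $C=I$ and finite bounds, and then Assumption 1 just means feasibility. We denote the optimal value by $f^*$ and the set of Lagrange multipliers of the constraint $Cx\in K$ by $Y^*$. As is well known, $Y^*$ is a nonempty polyhedron and is the same at every solution.

For $\rho>0$ and $y\in\mathbb R^p$, the augmented Lagrangian and the dual function are
$$L_\rho(x,y)=\min_{z\in K}\Big\{f(x)+y^T(Cx-z)+\frac\rho2\|Cx-z\|^2\Big\},\qquad d_\rho(y)=\min_{x\in F}L_\rho(x,y).\tag{2}$$
The second minimization is the *subproblem*. Given a solution $x$ of it, we put
$$z=P_K(Cx+y/\rho),\qquad v=Cx-z,\qquad \hat y=y+\rho v.\tag{3}$$
We call $v$ the *residual*; $\hat y$ is the first-order update. Thus $d_\rho(y)=f(x)+y^Tv+\frac\rho2\|v\|^2$.

Taking $C=I$ gives one multiplier per variable. If lower and upper bounds are written as $2n$ separate inequalities, (2) is the augmented Lagrangian of [3], up to a term independent of $x$. We impose no sign restrictions or safeguards on $y$.

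We call $(x,z,w)$ a *perturbed KKT point* with residual $v=Cx-z$ if
$$x\in F,\qquad z\in K,\qquad w\in N_K(z),\qquad \nabla f(x)+C^Tw\in\operatorname{range}A^T.$$
It is a KKT point of (1) when $v=0$. Any two perturbed KKT points satisfy
$$(w-w')^T(v-v')=-(x-x')^TQ(x-x')-(w-w')^T(z-z')\le0.\tag{4}$$
The first lemma collects standard facts [20].

**Lemma 1.** *The subproblem has a solution, $(x,z,\hat y)$ is a perturbed KKT point, and $v$ depends only on $y$ and $\rho$. The function $\varphi=d_\rho$ is concave and differentiable, with $\nabla\varphi(y)=v$, and*
$$(\nabla\varphi(y)-\nabla\varphi(y'))^T(y-y')\le-\rho\|\nabla\varphi(y)-\nabla\varphi(y')\|^2\quad\text{for all }y,y'.\tag{5}$$
*We have $v=0$ if and only if $y\in Y^*$, in which case $x$ solves (1) and $d_\rho(y)=f^*$. Finally,*
$$\|\hat y-y^*\|^2+\rho^2\|v\|^2\le\|y-y^*\|^2\quad\text{for all }y^*\in Y^*.\tag{6}$$

*Proof.* Let $y^*\in Y^*$. Convexity and the KKT conditions give $f(x)\ge f^*-(y^*)^T(Cx-z)$ on $F\times K$. So the quadratic in (2) is bounded below on this polyhedron, and it attains its minimum by the Frank–Wolfe theorem [7]. The optimality conditions say exactly that $(x,z,\hat y)$ is a perturbed KKT point.

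Inserting $w=y+\rho v$ and $w'=y'+\rho v'$ in (4) gives $(v-v')^T(y-y')\le-\rho\|v-v'\|^2$. Hence $v$ is unique and continuous in $y$. Since $d_\rho$ is a minimum of affine functions, it is concave, and $v$ is a supergradient. A continuous selection of supergradients is a gradient, which proves (5).

If $v=0$, then $(x,z,y)$ is a KKT point. Conversely, if $y\in Y^*$ and $x^*$ solves (1), then $(x^*,Cx^*)$ satisfies the optimality conditions of (2), so $v=0$. Lastly, (4) gives $(\hat y-y^*)^Tv\le0$, and expanding $\|\hat y-y^*-\rho v\|^2$ yields (6). □

### 2.1 Lagrange multipliers update

We state the update for an arbitrary differentiable concave function $\varphi$ on $\mathbb R^p$ that satisfies (5). For $\varphi=d_\rho$, one evaluation of $\varphi$ and $\nabla\varphi$ costs one subproblem. The update is designed around the identity
$$\varphi(y^*)=\varphi(y)+\tfrac12\nabla\varphi(y)^T(y^*-y),\tag{7}$$
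where $y^*$ is a maximizer. Once $y$ has been evaluated, (7) is a linear equation in the unknowns $y^*$ and $\varphi(y^*)$.

---

**Algorithm 1** A cycle of multiplier updates

**Step 0 (initialization):** Given $y_0\in\mathbb R^p$ and $\rho>0$, set $j\leftarrow0$.

**Step 1 (evaluate):** Compute $\varphi_j=\varphi(y_j)$ and $v_j=\nabla\varphi(y_j)$.

**Step 2 (stopping criteria):** If $v_j=0$, stop with success. Otherwise, if $v_j\in\operatorname{aff}\{v_0,\dots,v_{j-1}\}$, stop with failure.

**Step 3 (update):** Let $\bar v_j$ be the point of least norm in $\operatorname{aff}\{v_0,\dots,v_j\}$.

(a) If $\bar v_j\ne0$, set $y_{j+1}=y_0+\rho\bar v_j$.

(b) If $\bar v_j=0$, let $y_{j+1}$ be the projection of $y_0$ onto
$$S_j=\{w\in\mathbb R^p\mid \varphi_i+\tfrac12v_i^T(w-y_i)\text{ has the same value for }i=0,\dots,j\}.$$

**Step 4 (repeat):** Set $j\leftarrow j+1$ and go to Step 1.

---

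The vector $\bar v_j$ is the one formed in Anderson acceleration [1], and a convex hull analogue appears in Wolfe's method [21]. Step 3(b) is modeled on the bundle step of [4].

Whenever Step 3 is reached, $v_0,\dots,v_j$ are affinely independent. Hence $S_j$ is a nonempty affine set, parallel to the orthogonal complement of
$$V_j=\operatorname{span}\{v_1-v_0,\dots,v_j-v_0\}.$$
It also follows that a cycle makes at most $p+2$ evaluations, and that in both cases of Step 3
$$y_{j+1}-y_0\in\operatorname{span}\{v_0,\dots,v_j\}.\tag{8}$$
If an orthogonal basis of $V_j$ is maintained, each update costs $O(p^2)$ arithmetic operations.

The complete method alternates cycles with first-order updates.

---

**Algorithm 2** Augmented Lagrangian algorithm

**Step 0 (initialization):** Choose $y^0\in\mathbb R^p$ and $\rho_0>0$, and set $k\leftarrow0$.

**Step 1 (solve subproblem):** Solve the subproblem for $(y^k,\rho_k)$, with residual $v^k$. Stop if $v^k=0$.

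**Step 2 (cycle):** If $k$ is a multiple of $p+1$, run Algorithm 1 on $d_{\rho_k}$ with $y_0=y^k$ and $\rho=\rho_k$, reusing the result of Step 1. Stop if the cycle succeeds.

**Step 3 (update multipliers):** Set $y^{k+1}=y^k+\rho_kv^k$.

**Step 4 (update penalty):** Choose any $\rho_{k+1}\ge\rho_0$. Set $k\leftarrow k+1$ and go to Step 1.

---

By Lemma 1, if Algorithm 2 stops, its last subproblem provides an exact primal-dual solution. Step 4 allows a constant penalty. It also allows the rule of [3], which we state with the Euclidean norm:
$$\rho_{k+1}=10\rho_k\ \text{ if }k\ge1\text{ and }\|v^k\|>\tfrac12\|v^{k-1}\|,\qquad \rho_{k+1}=\rho_k\ \text{ otherwise}.\tag{9}$$

### 2.2 Convergence analysis

The next lemma is the core of the paper. It shows that a cycle cannot fail in a region where (7) holds.

**Lemma 2.** *Let $\varphi$ be concave and differentiable and satisfy (5). Let $y^*$ be a maximizer, and suppose that (7) holds on the ball $B=\{y\mid\|y-y^*\|\le2\|y_0-y^*\|\}$. Then all iterates of Algorithm 1 lie in $B$, and the cycle stops with success.*

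*Proof.* Let $R=\|y_0-y^*\|$. Applying (5) to $y_0$ and $y^*$ gives $\rho\|v_0\|\le R$. Assume that $y_0,\dots,y_j\in B$ and that Step 3 is reached. We show that $y_{j+1}\in B$ and that the cycle does not fail at index $j+1$.

*Case $\bar v_j\ne0$.* Since $\|\bar v_j\|\le\|v_0\|$, we have $\|y_{j+1}-y^*\|\le R+\rho\|v_0\|\le2R$.

Suppose that $v_{j+1}\in\operatorname{aff}\{v_0,\dots,v_j\}$. Every vector $v$ in this affine set satisfies $v^T\bar v_j=\|\bar v_j\|^2$. Therefore $(v_{j+1}-v_0)^T(y_{j+1}-y_0)=0$, and (5) forces $v_{j+1}=v_0$. The gradient inequality for the concave function $\varphi$, used at both points, now gives
$$\varphi_{j+1}-\varphi_0=v_0^T(y_{j+1}-y_0)=\rho\|\bar v_j\|^2.$$
On the other hand, subtracting (7) at $y_0$ from (7) at $y_{j+1}$ gives
$$\varphi_{j+1}-\varphi_0=\tfrac12v_0^T(y_{j+1}-y_0)=\tfrac12\rho\|\bar v_j\|^2.$$
This contradicts $\bar v_j\neq0$.

*Case $\bar v_j=0$.* By (7), $y^*\in S_j$. Projections are nonexpansive, so $\|y_{j+1}-y^*\|\le R$.

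The affine hull of $v_0,\dots,v_j$ contains the origin, so it equals $V_j$. Suppose that $v_{j+1}\in V_j$. Since $y_{j+1}$ and $y^*$ both lie in $S_j$, we get $v_{j+1}^T(y_{j+1}-y^*)=0$. By (5), $v_{j+1}=0$, and the cycle stops with success.

A cycle is finite and cannot fail at $j=0$, so it succeeds. □

We will use Hoffman's error bound in the following form. Let $P$ be a nonempty polyhedron and $M$ a matrix.

- If $P\cap\ker M\ne\emptyset$, there is $H>0$ such that $\operatorname{dist}(s,P\cap\ker M)\le H\|Ms\|$ for all $s\in P$ [22].
- If $P\cap\ker M=\emptyset$, then $\|Ms\|$ is bounded away from zero on $P$, because $MP$ is a polyhedron and hence closed.

The proof of the next lemma is Robinson's argument for polyhedral multifunctions [19].

**Lemma 3.** *There are $\delta_0,H_0>0$ such that every perturbed KKT point $(x,z,w)$ with residual $\|v\|<\delta_0$ satisfies:*

*(i) $w\in N_K(Cx^*)$ for some solution $x^*$ of (1);*

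*(ii) $\operatorname{dist}(w,Y^*)\le H_0\|v\|$.*

*Proof.* For $\sigma\in\{-1,0,1\}^p$, let $P_\sigma$ be the set of perturbed KKT points such that, for each $i$,

- $[w]_i\ge0$ and $[z]_i=[u]_i$ if $[\sigma]_i=1$;
- $[w]_i\le0$ and $[z]_i=[\ell]_i$ if $[\sigma]_i=-1$;
- $[w]_i=0$ if $[\sigma]_i=0$.

Each $P_\sigma$ is a polyhedron, and every perturbed KKT point lies in $P_\sigma$ for $\sigma=\operatorname{sign}w$. There are finitely many such sets. So there is $\delta_0>0$ such that $\|Cx-z\|\ge\delta_0$ on each $P_\sigma$ that contains no KKT point.

If $\|v\|<\delta_0$, then $P_{\operatorname{sign}w}$ contains a KKT point $(x^*,Cx^*,w^*)$. At $Cx^*$, the upper bound is active wherever $[w]_i>0$, and the lower bound is active wherever $[w]_i<0$. This is (i). Hoffman's bound for $P_\sigma$ and the map $(x,z,w)\mapsto Cx-z$ gives (ii), with $H_0$ the largest of finitely many constants. □

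We also need the known linear rate of the first-order update [5, 13], in explicit form. Consider the sequence $y^{k+1}=y^k+\rho_kv^k$ with $\rho_k\ge\rho_0$, continued indefinitely. Set
$$D=\operatorname{dist}(y^0,Y^*),\qquad \kappa=\max\{H_0,D/\delta_0\}.$$
For $\delta>0$, let $k(\delta)$ be the first index with $\operatorname{dist}(y^k,Y^*)<\delta$.

**Lemma 4.** *The distances $\operatorname{dist}(y^k,Y^*)$ are nonincreasing, and*
$$k(\delta)\le1+\frac{2\log^+(D/\delta)}{\log(1+\rho_0^2/\kappa^2)}.\tag{10}$$
*Under rule (9), $\rho_k\le\max\{\rho_0,20\kappa\}$ for all $k$, and*
$$k(\delta)\le2+\log_{10}^+\frac{20\kappa}{\rho_0}+\log_2^+\frac{\kappa D}{\rho_0\delta}.\tag{11}$$

*Proof.* Write $D_k=\operatorname{dist}(y^k,Y^*)$. By (6), $D_{k+1}^2+\rho_k^2\|v^k\|^2\le D_k^2$. Moreover,
$$D_{k+1}\le\kappa\|v^k\|.$$
This follows from Lemma 3(ii) if $\|v^k\|<\delta_0$, and from $D_{k+1}\le D$ otherwise. Hence $(1+\rho_0^2/\kappa^2)D_{k+1}^2\le D_k^2$, which gives (10).

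For $k\ge1$ we have $\|v^k\|\le D_k/\rho_k\le\kappa\|v^{k-1}\|/\rho_k$. So rule (9) increases the penalty only when $\rho_k<2\kappa$. This proves the bound on $\rho_k$ and shows that there are at most $N=\log_{10}^+(20\kappa/\rho_0)$ increases.

Inequality (4) for two consecutive subproblems reads $\rho_k(v^k)^T(v^k-v^{k-1})\le0$, so $\|v^k\|\le\|v^{k-1}\|$. Every iteration $k\ge1$ without an increase at least halves the residual, and $\|v^0\|\le D/\rho_0$. Thus $D_{k+1}\le\kappa\,2^{N-k}D/\rho_0$, and (11) follows. □

## 3 Solving the subproblem

Before analyzing the outer iterations, we show that exact subproblem solutions can be computed in finitely many steps. In [3, Theorem 3] this is proved for Newton's method, when the subproblem has a unique solution and that solution avoids all breakpoints of the penalty. Lemma 2 gives a method that needs neither condition and uses no Hessian.

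A function on $\mathbb R^p$ is *piecewise quadratic* if $\mathbb R^p$ is covered by finitely many polyhedra, on each of which the function agrees with a polynomial of degree at most two.

**Theorem 1.** *Let $\varphi:\mathbb R^p\to\mathbb R$ be concave, differentiable and piecewise quadratic. Suppose that it has a maximizer and that $\nabla\varphi$ is Lipschitz with constant $1/\rho$. Run Algorithm 2 with $\rho_k\equiv\rho$ and with $\varphi$ in place of $d_\rho$, so that $v^k=\nabla\varphi(y^k)$. Then it stops at a maximizer after finitely many evaluations, from any initial point.*

*Proof.* Concavity and the Lipschitz condition imply (5) [17, Theorem 2.1.5]. Suppose that the algorithm does not stop. By (5), every maximizer $w$ satisfies
$$\|y^{k+1}-w\|^2\le\|y^k-w\|^2-\rho^2\|v^k\|^2.$$
So $\{y^k\}$ is bounded and $v^k\to0$. Any limit point $y^*$ is therefore a maximizer, and the same inequality with $w=y^*$ shows that $y^k\to y^*$.

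Choose $R>0$ smaller than the distance from $y^*$ to each polyhedron of the cover that does not contain $y^*$. If $\|y-y^*\|\le R$, the segment from $y^*$ to $y$ lies in a single polyhedron. The function $h(t)=\varphi(y^*+t(y-y^*))$ is then quadratic on $[0,1]$, with $h'(0)=0$. Hence $h(1)-h(0)=\frac12h'(1)$, which is (7).

By Lemma 2, any cycle started with $2\|y^k-y^*\|\le R$ succeeds. This is a contradiction. □

Theorem 1 applies to $-L_\rho(\cdot,y)$ on $F$, identified isometrically with $\mathbb R^{n-m}$. This function is concave and piecewise quadratic, and it has a maximizer by Lemma 1. Its gradient is Lipschitz with constant $\|Q\|+\rho\|C\|^2$. Given an upper bound for this constant, the subproblem is solved exactly using only:

- values and gradients of $f$;
- products with $C$ and $C^T$, and projections onto $K$;
- projections onto $F$ and $\ker A$, for which one factorization of $AA^T$ serves the whole run.

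The results below hold equally for any other exact subproblem solver.

## 4 Finite convergence

Theorem 1 could be applied to the dual function with a fixed penalty, but its radius $R$ depends on the limit point and on $\rho$. We now find a radius that is valid around all of $Y^*$ and for all $\rho\ge\rho_0$.

For $w\in\mathbb R^p$, let
$$\theta(w)=\min\{|[w]_i|\ :\ [w]_i\ne0\},\qquad\theta(0)=\infty.$$
Zero components do not affect $\theta$. This is why strict complementarity plays no role in the next lemma.

**Lemma 5.** *Let $y^*\in Y^*$, and let $x,z,v,\hat y$ be given by the subproblem for $(y,\rho)$. If $\|v\|<\delta_0$ and $\|\hat y-y^*\|<\theta(y^*)$, then*
$$f^*=f(x)+\tfrac12(\hat y+y^*)^Tv=d_\rho(y)+\tfrac12v^T(y^*-y).\tag{12}$$

*Proof.* By Lemma 3(i), there is a solution $x^*$ such that $\hat y\in N_K(z^*)$, where $z^*=Cx^*$. Also $\hat y\in N_K(z)$ and $y^*\in N_K(z^*)$.

Each nonzero component of $y^*$ has the same sign as the corresponding component of $\hat y$, so $y^*\in N_K(z)$ as well. A vector normal to $K$ at both $z$ and $z^*$ is orthogonal to $z-z^*$. Hence $(\hat y+y^*)^T(z-z^*)=0$.

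Since $f$ is quadratic and $x^*-x\in\ker A$,
$$f^*-f(x)=\tfrac12(\nabla f(x)+\nabla f(x^*))^T(x^*-x)=\tfrac12(\hat y+y^*)^T(Cx-Cx^*).$$
Substituting $Cx-Cx^*=v+z-z^*$ gives the first equality in (12). The second follows from $\hat y=y+\rho v$ and the formula for $d_\rho(y)$ given after (3). □

When $Y^*$ is not a singleton, $\theta$ need not be bounded away from zero on it. The nearest optimal multiplier may then be a poor choice of $y^*$. The next lemma shows that a suitable one is never much farther away.

**Lemma 6.** *There are $\eta>0$ and $\Gamma\ge1$ such that, whenever $2\Gamma\operatorname{dist}(y,Y^*)<\eta$, some $y^*\in Y^*$ satisfies*
$$\|y-y^*\|\le\Gamma\operatorname{dist}(y,Y^*)\qquad\text{and}\qquad2\|y-y^*\|<\theta(y^*).$$

*Proof.* For $J\subseteq\{1,\dots,p\}$, let $Y_J=\{w\in Y^*\mid[w]_J=0\}$. By Hoffman's bound there are $H,\eta>0$ such that, for all $J$ and all $w\in Y^*$,

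- $\operatorname{dist}(w,Y_J)\le H\|[w]_J\|$ if $Y_J\ne\emptyset$;
- $\|[w]_J\|\ge\eta$ if $Y_J=\emptyset$.

Put $\Gamma=(1+2H)^p$. Start from the projection $w^0$ of $y$ onto $Y^*$, and write $r_t=\|y-w^t\|$.

Suppose that $w^t\in Y^*$ has at most $p-t$ nonzero components and that $r_t\le(1+2H)^tr_0$. If $2r_t<\theta(w^t)$, take $y^*=w^t$. Otherwise, there is an index $i$ with $0<|[w^t]_i|\le2r_t$. Let $J$ consist of $i$ and the indices of the zero components of $w^t$. Then
$$\|[w^t]_J\|\le2r_t\le2\Gamma r_0<\eta,$$
so $Y_J\ne\emptyset$. The projection $w^{t+1}$ of $w^t$ onto $Y_J$ has strictly smaller support, and $r_{t+1}\le(1+2H)r_t$.

Since $\theta(0)=\infty$, the process ends with $t\le p$. □

Define
$$\delta(\rho)=\frac{\min\{\eta,\ \rho\delta_0\}}{2\Gamma},$$
which is nondecreasing in $\rho$. Let $\mathcal I$ be the set of indices $i$ such that $[Cx^*]_i$ is at one of its bounds for some solution $x^*$. We can now prove the local result.

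**Theorem 2.** *Let Assumption 1 hold and let $\rho>0$. Suppose that*
$$2\|y_0-y^*\|<\min\{\theta(y^*),\ \rho\delta_0\}\quad\text{for some }y^*\in Y^*,\tag{13}$$
*which is the case whenever $\operatorname{dist}(y_0,Y^*)<\delta(\rho)$. Then Algorithm 1, applied to $d_\rho$ with exact subproblem solutions, finds an exact primal-dual solution of (1) after at most $r+2$ subproblems, where*
$$r=|\mathcal I\cup\operatorname{supp}y_0|\le p.$$
*If $Q=0$, it needs at most two.*

*Proof.* By Lemma 6, the inequality $\operatorname{dist}(y_0,Y^*)<\delta(\rho)$ implies (13).

Let $B$ be the ball of Lemma 2. For $y\in B$, (6) and (13) give $\|\hat y-y^*\|<\theta(y^*)$ and $\|v\|<\delta_0$. By Lemma 5, identity (7) holds on $B$. Lemma 2 now shows that the iterates stay in $B$ and that the cycle succeeds.

Let $E$ be the $r$-dimensional space of vectors supported on $\mathcal I\cup\operatorname{supp}y_0$. By Lemma 3(i), every $\hat y_j$ is supported on $\mathcal I$. So $y_j\in E$ implies $v_j=(\hat y_j-y_j)/\rho\in E$. By (8) and induction, all $y_j$ and $v_j$ lie in $E$. The residuals before the last one are affinely independent, so there are at most $r+1$ of them.

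Finally, let $Q=0$. Then $c+C^T\hat y_0\in\operatorname{range}A^T$, and Lemma 3(i) shows that $\hat y_0\in Y^*$. If $v_0\neq0$, then $y_1=y_0+\rho v_0=\hat y_0$, and therefore $v_1=0$. □

Our main result follows. It covers the problems of Theorems 4 and 5 of [3], and all other solvable convex quadratic programs.

**Theorem 3.** *Let Assumption 1 hold and let the subproblems be solved exactly. For every $y^0\in\mathbb R^p$, every $\rho_0>0$ and every choice of $\rho_k\ge\rho_0$, Algorithm 2 stops with an exact primal-dual solution of (1). The total number of subproblems is at most*
$$2k(\delta)+3p+2,\qquad\text{where }\delta=\delta(\rho_0),$$
*and at most $p+2$ if $\operatorname{dist}(y^0,Y^*)<\delta$. Here $k(\delta)$ satisfies (10). Under rule (9) it also satisfies (11), and the penalty parameters do not exceed $\max\{\rho_0,20\kappa\}$.*

*Proof.* Failed cycles do not alter the sequence $\{y^k\}$, so Lemma 4 applies. Let $\bar k$ be the first multiple of $p+1$ with $\bar k\ge k(\delta)$. Then $\bar k\le k(\delta)+p$ and
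$$\operatorname{dist}(y^{\bar k},Y^*)<\delta\le\delta(\rho_{\bar k}).$$
By Theorem 2, the algorithm stops at iteration $\bar k$ at the latest.

Step 1 solves at most $\bar k+1$ subproblems. There are at most $\bar k/(p+1)+1$ cycles, each with at most $p+1$ further subproblems. The total is at most $2\bar k+p+2$, which gives both bounds. □

With the solver of Section 3, the whole computation is finite and never forms a Hessian.

## 5 A matching lower bound

We now show that the count $p+2$ cannot be reduced, even on regular, strictly complementary and well conditioned problems.

A *multiplier method* is a deterministic rule that knows the constraints and chooses pairs $(y_j,\rho_j)$, $j=0,1,\dots$, one at a time. After each choice it receives the subproblem solution $x_j$, together with $f(x_j)$ and $\nabla f(x_j)$. It has no other access to $f$. A multiplier returned as final output counts as its next choice. Algorithms 1 and 2 are of this kind.

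Take $m=0$, $C=I$ and $K=[0,1]^n$, so that $p=n$. Let $e$ be the vector of ones. For $0<\varepsilon<1$, let $\mathcal U$ be the open set of objectives with
$$\|Q-I\|<\varepsilon,\qquad\|c-e\|<\varepsilon,\qquad|\gamma+1|<\varepsilon.$$
Each $f\in\mathcal U$ is strongly convex. The solution is $x^*=0$, and the unique multiplier is $y^*=-c$, whose components are all negative. The proof below uses a resisting oracle in the manner of Nemirovsky and Yudin [16].

**Theorem 4.** *For every multiplier method and every $0<\varepsilon<1$, there is $f\in\mathcal U$ on which none of $y_0,\dots,y_n$ is the optimal multiplier. Thus the residual is nonzero in each of the first $p+1$ subproblems.*

*Proof.* Suppose that the answers $x_0,\dots,x_j$ have been produced for some $f\in\mathcal U$. Let $U=\operatorname{span}\{x_i-x_0\mid i\le j\}$. For a symmetric matrix $M$ that vanishes on $U$, put
$$f_M(x)=f(x)+\tfrac12(x-x_0)^TM(x-x_0).$$
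This function has the same values and gradients as $f$ at $x_0,\dots,x_j$, and it lies in $\mathcal U$ when $M$ is small. Subproblem solutions are characterized by stationarity. So on $f_M$ the method receives the same first $j+1$ answers and makes the same first $j+2$ choices.

We claim that, for each $j\le n-1$, there is $f\in\mathcal U$ with
$$0\notin\operatorname{aff}\{x_0,\dots,x_j\}.\tag{14}$$
The pair $(y_0,\rho_0)$ does not depend on $f$, and $x_0=0$ occurs for only one value of $c$. This settles the case $j=0$.

Assume (14) for some $j\le n-2$, and let $S=\operatorname{span}\{x_0,\dots,x_j\}$, which is a proper subspace of $\mathbb R^n$. By (14), any point $x$ with $0\in\operatorname{aff}\{x_0,\dots,x_j,x\}$ satisfies
$$x\in S\qquad\text{and}\qquad x-x_0\notin U.\tag{15}$$
Let $\tilde x$ be the minimizer of the strongly convex function $\Phi=L_{\rho_{j+1}}(\cdot,y_{j+1})$. If $0\notin\operatorname{aff}\{x_0,\dots,x_j,\tilde x\}$, we keep $f$. Otherwise $\tilde x$ satisfies (15).

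In that case, choose $w\ne0$ orthogonal to $S$. For $t>0$, let $x(t)$ minimize $\Phi(x)+t\,w^Tx$. Then $\nabla\Phi(x(t))=-tw$, so $x(t)\ne\tilde x$. By strong convexity, $x(t)\to\tilde x$ as $t\to0$, and
$$-t\,w^T(x(t)-\tilde x)=(\nabla\Phi(x(t))-\nabla\Phi(\tilde x))^T(x(t)-\tilde x)>0.$$
Since $w^T\tilde x=0$, it follows that $x(t)\notin S$.

Let $a$ be the component of $x(t)-x_0$ orthogonal to $U$. By (15) for $\tilde x$, it stays bounded away from zero as $t\to0$. The matrix
$$M=t\left(\frac{wa^T+aw^T}{\|a\|^2}-\frac{(w^Ta)\,aa^T}{\|a\|^4}\right)$$
is symmetric, vanishes on $U$, tends to zero with $t$, and satisfies $M(x(t)-x_0)=tw$. For small $t$ we therefore have $f_M\in\mathcal U$, and the next answer for $f_M$ is $x_{j+1}=x(t)$. As $x_{j+1}\notin S$, (15) shows that (14) holds for $j+1$. The claim is proved.

Now take $j=n-1$. By (14), the component $a$ of $x_0$ orthogonal to $U$ is nonzero. For $M=t\,aa^T$ with $t$ small, the method makes the same choices $y_0,\dots,y_n$ on $f_M$ as on $f$. The optimal multiplier, however, is
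$$-\nabla f_M(0)=-c+t\|a\|^2a.$$
It differs from all of $y_0,\dots,y_n$ except for finitely many $t$. By Lemma 1, the corresponding residuals are nonzero. □

These instances lie within the scope of Theorem 2. A perturbed KKT point with residual $v$ minimizes $f$ over $K+v$. If $\|v\|<(1-\varepsilon)/(1+\varepsilon)$, then $Qv+c$ is positive, so $x=v$, $z=0$ and $w=-Qv-c$. Hence Lemma 3 holds with $\delta_0=(1-\varepsilon)/(1+\varepsilon)$. Also $\theta(y^*)>1-\varepsilon$. The start $y_0=-e$ is within $\varepsilon$ of $y^*$, and it satisfies (13) for $\rho\ge1$ and $\varepsilon\le1/5$.

The proof uses the fact that the method does not know the constant $\gamma$. To obtain instances without a constant term, add one unconstrained variable $s$ and replace $\gamma$ by $|\gamma|(s^2-2s)$. Every subproblem then returns $s=1$, where this term equals $\gamma$ and has zero derivative. The lower bound $p+2$ is unchanged.

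## 6 Conclusions

Finite convergence of augmented Lagrangian methods on convex quadratic programs does not depend on regularity, strict complementarity, strict convexity or second-order information. With exact subproblems, values and gradients of the dual function are enough. Near the multiplier set, $p+2$ subproblems suffice, and no deterministic method with the same access to the objective can guarantee fewer.

The results have limits. They concern exact arithmetic: Algorithm 1 makes exact rank decisions, and we have not studied its numerical behavior. The radius $\delta(\rho)$ depends on the data and may be very small. We also make no claim about the hybrid update of [3], which our update replaces. A version of the cycle that tolerates inexact subproblem solutions is a natural next step.
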